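# Partial acceleration of the classical proximal bundle method, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth convex functions, the best known complexity of the classical proximal bundle method (PBM) is $\mathcal O(1/\epsilon)$. Recent variants reach the optimal $\mathcal O(\epsilon^{-1/2})$ by extrapolating the center or moving the query point. We ask what is possible without such changes, when only the stepsize and the model are chosen anew after each descent step. We prove that every deterministic rule of this kind needs $\Omega(\epsilon^{-3/5})$ oracle calls, whether null steps keep all cuts or only two. We also give an explicit rule that needs only $\mathcal O(\epsilon^{-2/3})$ calls, null steps included. The best complexity in this class therefore lies strictly between those of gradient descent and Nesterov's method. The lower bound also rules out the optimal rate under Hölder smoothness of every positive exponent.

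## 1. Introduction

We study the problem
$$f^\star=\min_{x\in\mathbb R^n}f(x),$$
where $f$ is convex, $\nabla f$ is $M$-Lipschitz, and some minimizer $x^\star$ lies within distance $D$ of the initial point $y_0$. To reach $f(x)-f^\star\le\epsilon$, gradient descent with a constant stepsize uses $\mathcal O(MD^2/\epsilon)$ calls to a first-order oracle. The method of Nesterov (1983) uses $\mathcal O(\sqrt{MD^2/\epsilon})$ calls, which is optimal (Nemirovski and Yudin, 1983).

The proximal bundle method (PBM) goes back to Wolfe (1975), Mifflin (1977) and Lemaréchal (1978). It takes proximal steps on a lower model of $f$, and moves its center only when a descent test is passed. Kiwiel (2000) gave its first complexity bound. For smooth $f$, Díaz and Grimmer (2023) proved the bound $\mathcal O(1/\epsilon)$, and their adaptive stepsizes do not improve the exponent. The same exponent appears in the refined analysis of Liao and Zheng (2026).

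The known faster bundle methods change the logic of the algorithm. Liao, Madden and Zheng (2025) obtain $\mathcal O(\epsilon^{-1/2})$ by running the classical inner loop from an extrapolated center. Lan (2015), Fersztand and Sun (2025), Zheng et al. (2026) and Lin and Zhang (2026) also add a Nesterov-type sequence. Liao and Zheng (2026, Section 1.2) ask whether the classical PBM can attain the optimal rates under Hölder smoothness, and expect that something beyond the standard bundle update is needed.

This is not obvious. The aggregate cut is a weighted sum of past gradients, so the PBM already stores a kind of momentum. Moreover, stepsizes alone speed up gradient descent, which has no memory. The silver schedule achieves $\mathcal O(\epsilon^{-0.787})$ (Altschuler and Parrilo, 2025). Its rate is sharp for predetermined schedules (Jeong and Hong, 2026; see also Ma and Chen, 2026), but not for adaptive ones (arXiv:2612.38130). Those lower bounds do not apply to a method that combines old cuts and reacts to function values.

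In this work, we allow an arbitrary rule to choose the stepsize and to rebuild the model from all past cuts after every descent step. We prove two results.

- **Full acceleration is impossible.** Every deterministic rule needs $\Omega((MD^2/\epsilon)^{3/5})$ oracle calls (Theorem 1).
- **Partial acceleration is possible.** An explicit rule, which knows $M$ but neither $D$ nor $\epsilon$, needs $\mathcal O((MD^2/\epsilon)^{2/3})$ calls (Theorem 2).

To our knowledge, the first result is the first separation between adaptive classical PBMs and accelerated methods, and the second is the first improvement on $\mathcal O(1/\epsilon)$ for a PBM without extrapolation. We do not close the gap between the two exponents.

Section 2 defines the class of methods. Section 3 states the results and discusses their scope. Section 4 proves them, with three calculations deferred to the appendix, and Section 5 concludes.

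## 2. Preliminaries and problem statement

### 2.1 Cuts and certificates

An oracle call at $z$ returns the *cut* $\ell_z(x)=f(z)+\langle\nabla f(z),x-z\rangle$. A *certificate* is an affine function $a\le f$. At a center $y$, it has slope $s=\nabla a$ and error $e=f(y)-a(y)\ge0$. Since $a(x^\star)\le f^\star$,
$$f(y)-f^\star\le e+\|s\|\,\|y-x^\star\|.\tag{1}$$
For $t>0$, we measure its quality by
$$\Phi_t(y,a)=e+\frac t2\|s\|^2=f(y)-\min_x\Big\{a(x)+\frac{\|x-y\|^2}{2t}\Big\}.$$
This is the model proximal gap used by Díaz and Grimmer (2023) and Lin and Zhang (2026).

### 2.2 The classical proximal bundle method

We use the double-loop description of Liao, Madden and Zheng (2025), with the stepsize $t=1/\rho$ in place of the proximal parameter $\rho$. Fix $\beta\in(0,1)$.

> **Algorithm 1.** $\mathtt{ProxDescent}(y,t,\tilde f_1)$
>
> For $j=1,2,\dots$:
> 1. Compute $z_j=\arg\min_x\{\tilde f_j(x)+\|x-y\|^2/(2t)\}$ and call the oracle at $z_j$.
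> 2. Set $s_j=(y-z_j)/t$, $\ a_j=\tilde f_j(z_j)+\langle s_j,\cdot-z_j\rangle$ and $v_j=f(y)-\tilde f_j(z_j)$.
> 3. If $f(y)-f(z_j)\ge\beta v_j$, return $z_j$ (*descent step*).
> 4. Otherwise (*null step*), update the model by (U1) or (U2).

The two standard updates are the cutting-plane update and the two-cut update of Kiwiel (1983):
$$\text{(U1)}\quad\tilde f_{j+1}=\max\{\tilde f_j,\ell_{z_j}\},\qquad\qquad\text{(U2)}\quad\tilde f_{j+1}=\max\{a_j,\ell_{z_j}\}.$$
Each call uses one of them throughout. The *aggregate* $a_j$ satisfies $a_j\le\tilde f_j\le f$. Write $e_j$ for its error at $y$, and put $w_j=\Phi_t(y,a_j)$. Then
$$v_j=e_j+t\|s_j\|^2,\qquad w_j\le v_j\le2w_j.$$

**Lemma 1.** In Algorithm 1, the following hold.

(a) $w_j\le\Phi_t(y,a)$ for every affine $a\le\tilde f_j$.

(b) $w_{j+1}\le w_j-\frac t2\|s_{j+1}-s_j\|^2$.

(c) Under (U2), $a_{j+1}=(1-\theta_j)a_j+\theta_j\ell_{z_j}$, where $\theta_j\in[0,1]$ minimizes $\Phi_t(y,\cdot)$ among such combinations. If $\theta_j>0$, then $\ell_{z_j}(z_{j+1})=\tilde f_{j+1}(z_{j+1})$.

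*Proof.* The optimal value in step 1 is $f(y)-w_j$, which gives (a). For (b), evaluate the identity
$$a_j(x)+\frac{\|x-y\|^2}{2t}=f(y)-w_j+\frac{\|x-z_j\|^2}{2t}$$
at $z_{j+1}$ and use $\tilde f_{j+1}\ge a_j$. Part (c) follows from (a) and the optimality condition for a maximum of two affine functions. ∎

### 2.3 Problem statement

A *classical PBM* calls the oracle at $y_0$ and then iterates
$$y_{k+1}=\mathtt{ProxDescent}(y_k,t_k,\tilde f_{k,1}).$$
Before each call, a *rule* selects $t_k>0$, the update (U1) or (U2), and the first model $\tilde f_{k,1}$. The first model may be any real-valued convex function below the maximum of all cuts collected so far. The rule is an arbitrary deterministic function of the past oracle answers.

This follows the format of Correa and Lemaréchal (1993), where successive models are linked only after null steps. The class contains the full-memory PBM, the two-cut PBM, and versions that reset or compress the bundle at descent steps. It includes the adaptive stepsizes of Díaz and Grimmer (2023, (2.9) and (2.10)).

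Our goal is to bound the number of oracle calls needed by the best rule.

## 3. Lower and upper complexity bounds

### 3.1 No rule attains the optimal rate

**Theorem 1.** For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. For every rule, every $M,D>0$ and every $N\ge1$, there is a convex $M$-smooth function $f$, in dimension $\mathcal O(N)$ and with a minimizer within distance $D$ of $y_0$, such that each of the first $N$ query points $x$ satisfies
$$f(x)-f^\star\ge c_\beta\frac{MD^2}{N^{5/3}}.$$
More generally, let $\nu\in(0,1]$ and replace smoothness by $\|\nabla f(x)-\nabla f(x')\|\le M\|x-x'\|^\nu$. Then the lower bound is $c_\beta MD^{1+\nu}N^{-(3+7\nu)/6}$. Both statements hold even if the rule is told $M,D,N,\nu$ and $f^\star$.

Thus the complexity is $\Omega(\epsilon^{-6/(3+7\nu)})$, whereas the optimal one is $\mathcal O(\epsilon^{-6/(3+9\nu)})$ (Nesterov, 2015). For the class of Section 2.3, this confirms the expectation of Liao and Zheng (2026) for every $\nu>0$.

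The proof separates two kinds of behavior. If the rule ever selects a stepsize much larger than $N/M$, an adversary makes all remaining iterations null steps. Otherwise each descent step is short, and the descent test forces its aggregate to be accurate near the center. The hard function has about $N^{1/3}$ regions in which cuts from other regions are too inaccurate. Crossing one region then takes about $N^{2/3}$ new cuts.

### 3.2 A rule with complexity $\mathcal O(\epsilon^{-2/3})$

Our rule keeps a certificate $a$ and works in cycles. A cycle takes one long step using $a$ as the first model, takes some gradient steps, and then updates $a$. We state it for $M=1$; in general, apply it to $f/M$. Put $b=1-\beta$.

> **Algorithm 2.** Set $y=y_0$ and $a=\ell_{y_0}$. For $T=16,17,\dots$:
> 1. Let $s$ and $e$ be the slope and error of $a$ at $y$. Set $t=\max\{\sqrt T,\ 16e/(b\|s\|^2)\}$, with $t=\infty$ if $s=0$.
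> 2. If $t\le T/4$, compute $x_0=\mathtt{ProxDescent}(y,t,a)$ using (U2), let $a'$ be its last aggregate, and set $m=\lceil2t^2/(bT)\rceil$. Otherwise, reset $t=0$ and set $x_0=y$, $a'=a$, $m=\lceil T/b\rceil$.
> 3. For $i=0,\dots,m-1$, compute $x_{i+1}=\mathtt{ProxDescent}(x_i,b,\ell_{x_i})$.
> 4. Set $\theta=t/(T+t+mb)$ and $\bar\ell=\frac1m\sum_{i<m}\ell_{x_i}$.
> 5. Set $y=x_m$. Let $a$ be whichever of $\ell_{x_m}$ and $(1-\theta)a'+\theta\bar\ell$ has the smaller value of $\Phi_T(y,\cdot)$.

The method stops if a center has zero gradient. Each call in step 3 is the gradient step $x_{i+1}=x_i-b\nabla f(x_i)$. It passes the test at once because $1-b/2\ge\beta$. Every first model is a convex combination of past cuts, so Algorithm 2 is a classical PBM. It stores $\mathcal O(1)$ vectors, and all its subproblems have closed-form solutions.

**Theorem 2.** For every $\beta\in(0,1)$ there is $C_\beta$ with the following property. If $f$ is convex and $M$-smooth, $\|y_0-x^\star\|\le D$ and $0<\epsilon\le MD^2/2$, then Algorithm 2 reaches a center with $f(y)-f^\star\le\epsilon$ within
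$$C_\beta\Big(\frac{MD^2}{\epsilon}\Big)^{2/3}$$
oracle calls, counting both descent and null steps.

The proof shows that $\Phi_T(y,a)/T$ never increases, and that its decrease pays for all but $\mathcal O(1)$ calls per cycle. Each cycle makes the progress of a step of size at least $\sqrt T$. Hence $N$ calls make the progress of about $N^{3/2}$ gradient steps.

### 3.3 Scope and connections with earlier work

**Remark 1 (scope).** Theorem 1 requires the stepsize to stay fixed during a run of null steps. It does not cover proximity control within such a run (Kiwiel, 1990), randomized rules, or null-step updates other than (U1) and (U2).

Díaz and Grimmer (2023) and Liao, Madden and Zheng (2025) also require the first model to dominate the cut at the center. Theorem 1 holds with or without this requirement. The long steps of Algorithm 2 do not satisfy it, and we do not know whether Theorem 2 survives when it is imposed.

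**Remark 2 (techniques).** The lower bound uses the chain function and resisting oracle of Nemirovski and Yudin (1983), smoothed in the manner of Guzmán and Nemirovski (2015). The new ingredients are the two ways of exploiting the descent test, in Lemmas 3 and 4.

Algorithm 2 carries its momentum in the certificate. Averaging lower bounds in this way is related to the methods of Wolfe (1975) and Drusvyatskiy, Fazel and Roy (2018). The coupling $t^2\approx Tmb$ is analogous to that of Monteiro and Svaiter (2013). Inequality (12) below is of the type used by Grimmer, Shu and Wang (2025).

## 4. Technical proofs

### 4.1 Proof of Theorem 1

We build a 1-smooth function, start the method at the origin, and rescale at the end. Set
$$\xi=\frac\beta{600},\quad q=\lceil(2N)^{1/3}\rceil,\quad m=q^2,\quad\mu=8q^3,\quad\tau=\frac\mu\xi,\quad\gamma^2=\frac\mu{2(m+1)},\quad W=\frac{100q\tau}{\beta\xi}.$$
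Note that $q\ge2$ and $\mu\ge16N$.

For a finite family of affine functions, called *pieces*, let $H$ be their maximum and let
$$F(x)=\min_{x'}\{H(x')+\tfrac12\|x'-x\|^2\}.$$

**Lemma 2.** Suppose that every piece $h$ has $\|\nabla h\|^2\le\mu/2$. Then $F$ is convex and 1-smooth, and $H-\mu/4\le F\le H$. Moreover, at every point $z$:

(a) The cut of $F$ at $z$ equals $\sum_h\lambda_hh-\frac12\|\nabla F(z)\|^2$, for convex weights $\lambda_h$ on the pieces active at $\hat z=z-\nabla F(z)$.

(b) Deleting pieces with $h(z)\le H(z)-\mu$ changes neither $F(z)$ nor $\nabla F(z)$.

*Proof.* The first claims are standard properties of the Moreau envelope. Its minimizer is $\hat z$, and $\nabla F(z)\in\partial H(\hat z)$, which gives (a). For (b), the minimizer for the reduced family lies within $\sqrt{\mu/2}$ of $z$. Over that distance, the difference of two pieces changes by at most $\mu$. So the two maxima agree at this point, and it is also the minimizer for the full family. ∎

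**The base function.** A point has coordinates $x^0$, $x^{i,k}$ ($0\le i\le q$, $1\le k\le m$) and $u^1,\dots,u^N$. Define
$$p_i(x^0)=-x^0+\frac{\xi}{2qW}\big[(x^0)^2-(x^0-iW)^2\big],\qquad p=\max_{0\le i\le q}p_i.$$
Each $p_i$ is affine, with slope in $[-1,-(1-\xi)]$ and $p_i(0)\le0$. Also $p(x^0)\ge-x^0$. The *base pieces* are
$$h_{i,k}(x)=p_i(x^0)-2k\gamma^2-\gamma x^{i,k}\quad(1\le k\le m),\qquad h_{i,m+1}(x)=p_i(x^0)-\mu.$$
Their squared gradient norms are at most $1+\gamma^2\le\mu/2$. Whenever all $x^{i,k}\ge0$, the base family satisfies
$$p(x^0)-\mu\le H(x)\le p(x^0),\qquad p(x^0)-2\mu\le F(x)\le p(x^0).\tag{2}$$

In *Stage 1*, we answer with this $F$ until $N$ calls have been made or the rule selects a stepsize $t>\tau$. A piece is *revealed* once it has been active at $\hat z$ for some query $z$.

By Lemma 2(a), every aggregate $a$ lies below the maximum of the revealed pieces. Linear programming duality gives convex weights on those pieces such that
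$$a\le\sum\lambda_{i,k}h_{i,k},\qquad\nabla a=\sum\lambda_{i,k}\nabla h_{i,k}.\tag{3}$$
The corresponding trial point $z$ from a center $y$ therefore satisfies
$$(1-\xi)t\le z^0-y^0\le t,\qquad z^{i,k}=y^{i,k}+t\gamma\lambda_{i,k}.\tag{4}$$
Thus every query in Stage 1 has $u=0$ and $x^{i,k}\ge0$, with $x^{i,k}=0$ unless $h_{i,k}$ was revealed earlier.

**Lemma 3 (short steps).** Every center in Stage 1 has $y^0\le(q+\frac14)W$.

*Proof.* **Step 1: some $h_{i,m+1}$ with $i\ge1$ is never revealed.** Let $r_i$ be the largest $k$ for which $h_{i,k}$ has been revealed, or $0$ if there is none. Consider a new query $z$, and suppose that $r_i<m$. For $k>r_i$ we have $0\le\hat z^{i,k}\le\gamma$. Hence, for every $k\ge r_i+2$,
$$h_{i,r_i+1}(\hat z)\ge p_i(\hat z^0)-(2r_i+3)\gamma^2>h_{i,k}(\hat z).$$
So one call increases $r_i$ by at most one.

By (2), an increase also requires $p_i(\hat z^0)\ge p(\hat z^0)-\mu$. The sequence $i\mapsto p_i(\hat z^0)$ has constant second difference $-\xi W/q<-2\mu$, so at most two indices qualify. Consequently $\sum_ir_i\le2N\le q^3<q(m+1)$ throughout Stage 1. Fix $i\ge1$ whose final $r_i$ is at most $m$.

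**Step 2: the centers cannot cross $I=[iW-W/4,\ iW+W/4]$.** On $I$, every $i'\ne i$ satisfies
$$p_{i'}\le p-\frac{\xi W}{4q}=p-\frac{25\tau}\beta.\tag{5}$$
Consider a descent step from $y$ to $z$ with $z^0\in I$, aggregate $a$ and predicted decrease $v$. By (2) and (4), $F(y)-F(z)\le t+2\mu\le2\tau$. The descent test then gives $v\le2\tau/\beta$, so
$$a(z)=F(y)-v\ge p(z^0)-3\tau/\beta.$$
No piece exceeds $p(z^0)$ at $z$. Therefore at least half of the weight in (3) is on pieces whose value at $z$ is at least $p(z^0)-6\tau/\beta$. By (5) and Step 1, each such piece is an $h_{i,k}$ with $k\le m$ and $\gamma z^{i,k}\le6\tau/\beta$.

The quantity
$$Z(y)=\sum_{k=1}^m\min\{\gamma y^{i,k},\ 6\tau/\beta\}\in[0,\ 6m\tau/\beta]$$
is nondecreasing along the centers. By (4), the step just considered increases it by at least $t\gamma^2/2$. The stepsizes of all descent steps ending in $I$ thus sum to at most
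$$\frac{12m\tau}{\beta\gamma^2}=\frac{24m(m+1)}{\beta\xi}\le\frac{48q^4}{\beta\xi}<\frac W4.$$
Crossing $I$ would require this sum to be at least $W/2-\tau>W/4$. ∎

**Lemma 4 (long steps).** Suppose that Stage 1 ends with the choice of $t>\tau$ at a center $y$, and put $\pi=p(y^0)$. One can add pieces, without changing any earlier answer, so that all remaining calls among the first $N$ are null steps at points where $H\ge\pi-3\mu$.

*Proof.* By (4), a trial point of an earlier inner loop is at most $\xi\tau=\mu$ ahead of that loop's output in the coordinate $x^0$. So every Stage 1 query has $x^0\le y^0+\mu$, and (2) gives $H(x)\ge\pi-2\mu$ there.

Let $z_1,z_2,\dots$ be the trial points of the current loop, and put $\Gamma=\sqrt\mu/2$. When $z_j$ is announced, we add the piece $L_j$, where
$$L_1=\pi-3\mu-\Gamma u^1,\qquad L_j=\pi-4\mu+\frac{5\mu}{X_j}\Gamma u^{j-1}-\Gamma u^j\quad(j\ge2),$$
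and $X_j=\Gamma u^{j-1}(z_j)$. We prove by induction that, for $j\ge2$,
$$X_j\ge10\mu\qquad\text{and}\qquad L_i(z_j)\le\pi\quad\text{for all }i<j.\tag{6}$$
The first part gives $\|\nabla L_j\|^2\le\frac54\Gamma^2\le\mu/2$, so Lemma 2 continues to apply.

*The answers.* As in (3), $s_j$ is a convex combination of gradients of base pieces and of $L_1,\dots,L_{j-1}$. Hence $u^i(z_j)=0$ for $i\ge j$, and all base pieces are at most $p(z_j^0)\le\pi$ at $z_j$. We can now compare the pieces at each query.

- At a Stage 1 query, every $L_i$ is at most $\pi-3\mu\le H-\mu$.
- At $z_1$, we have $L_1=\pi-3\mu$. The later pieces equal $\pi-4\mu$, and the base pieces are at most $\pi-(1-\xi)^2\tau\le\pi-4\mu$.
- At $z_j$ with $j\ge2$, we have $L_j=\pi+\mu$. By (6), all other pieces are at most $\pi$.

By Lemma 2(b), no addition changes an earlier answer. Also, the cut at $z_j$ is $L_j-\frac12\|\nabla L_j\|^2$, which lies between $L_j-\mu/4$ and $L_j$. In particular, $F(z_j)\ge\pi-4\mu\ge F(y)-4\mu$.

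*The test.* Let $d$ be the vector with $x^0=1$, all $u^j=2/\Gamma$, and all other coordinates zero. Then
$$\|d\|^2=1+\frac{16N}\mu\le2,\qquad\langle\nabla h,d\rangle\le-(1-\xi)\quad\text{for every piece }h.\tag{7}$$
It follows that $\|s_j\|^2\ge1/4$ and
$$v_j\ge\tau/4=150\mu/\beta.\tag{8}$$
This uses only the pieces added before $z_j$. Since $F(y)-F(z_j)\le4\mu<\beta v_j$, the step is null.

*The induction.* If the cut at $z_i$ belongs to the model $\tilde f_{j+1}$, then
$$L_i(z_{j+1})\le\pi-v_{j+1}+\mu/4\le\pi-149\mu.\tag{9}$$
Under (U1), this holds for all $i\le j$. Reading (9) successively for $i=1,\dots,j$ gives $\Gamma u^i(z_{j+1})\ge145\mu$. So (6) holds for $j+1$. The induction step under (U2) is in Appendix A.1. ∎

*Proof of Theorem 1.* Let $R=(q+1)W$. By (2), (4) and Lemmas 3 and 4, we have $H\ge-R+\mu$ at all $N$ queries. Hence $F\ge-R$ there.

Add the constant piece $-2R$. By Lemma 2(b), no answer changes. Every other piece is nonpositive at the origin, so by (7) it is at most $-2R$ at the point $2Rd/(1-\xi)$. Thus $\min F=-2R$, the minimum is attained within distance $3R$ of the origin, and every query has error at least $R$.

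Since $F$ is 1-smooth and $\|\nabla F\|^2\le\mu/2$, its gradient is $\nu$-Hölder with constant $(2\mu)^{(1-\nu)/2}$. Define
$$f(x)=M\Big(\frac D{3R}\Big)^{1+\nu}(2\mu)^{-(1-\nu)/2}\,F\Big(\frac{3R}D(x-y_0)\Big).$$
The scale factors and $f^\star$ are fixed in advance. Algorithm 1 is invariant under this scaling, up to a change of stepsizes, so a rule for $f$ induces a rule for $F$. The function $f$ has the required regularity and a minimizer within distance $D$ of $y_0$. Its error at each query is at least
$$\frac{MD^{1+\nu}}{9R^\nu(2\mu)^{(1-\nu)/2}}.$$
Finally, $R=\mathcal O(N^{5/3}/\beta^3)$ and $\mu=\mathcal O(N)$. ∎

### 4.2 Proof of Theorem 2

Take $M=1$. We may assume that no center is optimal. Below, $c$ and $C$ denote positive constants that depend only on $\beta$.

We need two estimates, proved in Appendices A.2 and A.3. The first says that null steps with stepsize $t$ also improve the certificate at the larger scale $T$.

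**Lemma 5.** Let $1\le t\le T$, and let the certificate $a$ satisfy $e\le bt\|s\|^2/16$ at $y$. Then $\mathtt{ProxDescent}(y,t,a)$ with (U2) terminates. If it takes $J$ null steps and its last aggregate $a'$ has slope $s'$, then
$$\|s'\|\le\|s\|,\qquad\Phi_T(y,a')\le\exp\Big(-\frac{bJ}{16T}\Big)\Phi_T(y,a).$$

The second says that the gradient steps repair the loss caused by moving the center.

**Lemma 6.** Let $a$ be a certificate with slope $s$ and error $e$ at $y$, and let $t\ge0$. Set $x_0=y-ts$ and $x_{i+1}=x_i-b\nabla f(x_i)$ for $0\le i<m$. Put $\lambda=mb$, $\theta=t/(T+t+\lambda)$ and $\bar\ell=\frac1m\sum_{i<m}\ell_{x_i}$. Suppose that $T\theta^2+2\theta\lambda\le\lambda$. Then
$$\Phi^+:=\min\big\{\Phi_T(x_m,\ell_{x_m}),\ \Phi_T(x_m,(1-\theta)a+\theta\bar\ell)\big\}\le\Phi_T(y,a)-\omega e,$$
where $\omega=(T\theta+\lambda)/(T+\lambda)$. Moreover, $f(x_0)-f(x_m)\ge2\lambda\Phi^+/T$.

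For the pair $(y,a)$ at the start of cycle $T$, write
$$\Delta_T=f(y)-f^\star,\qquad D_T=\|y-x^\star\|,\qquad\Psi_T=\frac{\Phi_T(y,a)}T=\frac eT+\frac{\|s\|^2}2.$$
By (1),
$$\Delta_T\le T\Psi_T+D_T\sqrt{2\Psi_T}.\tag{10}$$

**Lemma 7 (one cycle).** We have $\Psi_{T+1}\le\Psi_T$, and the following hold.

(a) $\Delta_T-\Delta_{T+1}\ge\beta\sqrt T\,\Psi_{T+1}$.

(b) Cycle $T$ makes at most $C+CT\log(\Psi_T/\Psi_{T+1})$ oracle calls.

(c) $D_{T+1}^2\le D_T^2+(2T/\beta)(\Delta_T-\Delta_{T+1})$.

*Proof.* Let $s'$ and $e'$ be the slope and error of $a'$ at $y$. Put $\Phi=\Phi_T(y,a)$ and $\Phi'=\Phi_T(y,a')$. In both branches of step 2, $x_0=y-ts'$, $\theta\le t/T\le1/4$ and $\lambda\ge2t^2/T$. So Lemma 6 applies to $a'$.

We also have $\Phi-\Phi'\ge\max\{0,e-e'\}$. This follows from Lemma 5 if $t>0$, and is trivial if $t=0$. Since $\omega\le1$,
$$T\Psi_{T+1}\le\Phi^+\le\Phi'-\omega e'\le\Phi-\omega e.$$
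This proves monotonicity.

(a) If $t>0$, the long step decreases $f$ by at least $\beta(e'+t\|s'\|^2)\ge\beta t\Phi'/T$, and $t\ge\sqrt T$. If $t=0$, then $\lambda\ge T$, and the last claim of Lemma 6 applies.

(b) Let $\Lambda=\log(\Psi_T/\Psi_{T+1})$, so that $\Lambda\ge\omega e/\Phi$. By Lemma 5, there are at most $16T\Lambda/b$ null steps. It remains to bound $m$.

- If $t=\sqrt T$, then $m\le1+2/b$.
- If $\sqrt T<t\le T/4$, then $e=bt\|s\|^2/16$ and $\Phi\le T\|s\|^2$. Also $\lambda\le T/4$, so $\omega\ge\theta\ge2t/(3T)$. Thus $\Lambda\ge bt^2/(24T^2)$ and $m\le1+48T\Lambda/b^2$.
- If $t$ was reset to $0$, then $e\ge bT\|s\|^2/64$, because $\sqrt T\le T/4$. So $\Phi\le33e/b$. Since $\omega\ge1/2$, we get $\Lambda\ge b/66$ and $m\le1+66T\Lambda/b^2$.

(c) Every certificate satisfies $\langle s,y-x^\star\rangle\ge-e$. So a descent step from $y$ to $z$, whose aggregate has slope $s$ and error $e$, obeys
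$$\|z-x^\star\|^2-\|y-x^\star\|^2\le2te+t^2\|s\|^2\le\frac{2t}\beta\big(f(y)-f(z)\big).$$
Sum this over the cycle, in which all stepsizes are at most $T$. ∎

*Proof of Theorem 2.* **Step 1: the rate in cycles.** Fix $K$, and let $R=\max\{D,D_{16},\dots,D_K\}$ and $A=(54/\beta)^3$. We show by induction that
$$\Delta_T\le AR^2T^{-3/2}\qquad(16\le T\le K).$$
For $T\le(54/\beta)^2$, this follows from $\Delta_T\le\Delta_{16}\le D^2/2$. For larger $T$, let $k=\lfloor T/2\rfloor\ge T/3$. Summing Lemma 7(a) over the cycles $k,\dots,T-1$ gives
$$\Psi_T\le\frac{\Delta_k}{\beta k^{3/2}}\le\frac{27AR^2}{\beta T^3}.$$
Substituting into (10) yields
$$\Delta_T\le\Big(\frac{27A}{\beta\sqrt T}+\sqrt{\frac{54A}\beta}\Big)R^2T^{-3/2}\le AR^2T^{-3/2}.$$

Next, sum Lemma 7(c) by parts. For every integer $T_0\ge16$,
$$R^2\le D^2+\frac2\beta\Big(15\Delta_{16}+\sum_{T=16}^{K-1}\Delta_T\Big)\le D^2+\frac{T_0D^2}\beta+\frac{4AR^2}{\beta\sqrt{T_0}}.$$
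Taking $T_0=\lceil(8A/\beta)^2\rceil$ shows that $R\le CD$, uniformly in $K$. For small $T$, we also have $\Psi_T\le\Psi_{16}\le D^2/2$. Hence, for all $T$,
$$D_T\le CD,\qquad\Delta_T\le CD^2T^{-3/2},\qquad\Psi_T\le CD^2T^{-3}.\tag{11}$$

**Step 2: the number of calls.** Let $P=(D^2/\epsilon)^{2/3}\ge1$. We may assume that $\Delta_{16}>\epsilon$. Let $K$ be the last cycle with $\Delta_K>\epsilon$. By (11), $K\le CP$. By (10),
$$\Psi_K\ge\min\Big\{\frac\epsilon{2K},\ \frac{\epsilon^2}{8D_K^2}\Big\}\ge\frac{cD^2}{P^3}.$$
Lemma 7(b), summation by parts and (11) bound the number of calls before cycle $K$ by
$$CK+C\sum_{T=16}^{K-1}\log\frac{\Psi_T}{\Psi_K}\le CK+C\sum_{T=16}^{K-1}\log\frac{CP}T\le CP.$$

Cycle $K$ has at most $2+K/b$ descent steps. Its certificate $a'$ also satisfies (1) at the starting center $y$, so $\Phi_K(y,a')/K\ge cD^2/P^3$. By Lemma 5 and (11), the cycle has at most $CK\log(CP/K)\le CP$ null steps. It ends at an $\epsilon$-optimal center. ∎

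## 5. Conclusion

When the stepsize and model are adapted at descent steps, the best complexity exponent of the classical PBM on smooth convex functions lies between $3/5$ and $2/3$. The method can be made polynomially faster than its known $\mathcal O(1/\epsilon)$ bound. It remains polynomially slower than the extrapolated method of Liao, Madden and Zheng (2025). The exact exponent is open, as is the effect of changing the stepsize during null steps.

## Appendix A. Deferred proofs

### A.1 The two-cut case of Lemma 4

Assume (6) for all indices from $2$ to $j$. We prove it for $j+1$. By Lemma 1(c),
$$z_{j+1}=(1-\theta_j)z_j+\theta_j(y-t\nabla L_j).$$
Hence $X_{j+1}=t\theta_j\Gamma^2$ and, for every $i\le j$,
$$L_i(z_{j+1})=(1-\theta_j)L_i(z_j)+\theta_jL_i(y)-t\theta_j\langle\nabla L_i,\nabla L_j\rangle.\tag{$*$}$$

**The case $i=j$.** The model contains the cut at $z_j$, so (9) gives $L_j(z_{j+1})\le\pi$. Both $L_j(z_j)$ and $L_j(y)$ lie in $[\pi-4\mu,\pi+\mu]$. Thus $(*)$ gives
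$$\pi-4\mu-\tfrac54X_{j+1}\le L_j(z_{j+1})\le\pi+\mu-X_{j+1}.$$
The left inequality, together with (8) and (9), yields $X_{j+1}\ge v_{j+1}/2\ge10\mu$.

In particular $\theta_j>0$, so the cut is active and $L_j(z_{j+1})\ge F(y)-v_{j+1}\ge\pi-2\mu-v_{j+1}$. Since $v_{j+1}\le2w_{j+1}\le2v_j$, we obtain
$$v_{j+1}/2\le X_{j+1}\le v_{j+1}+3\mu\le3v_j.$$

**The case $i\le j-2$.** The two gradients are orthogonal. So the right side of $(*)$ is a convex combination of two numbers that are at most $\pi$.

**The case $i=j-1\ge1$.** The bounds above, at the indices $j$ and $j+1$, give $X_{j+1}\le6X_j$. The last term of $(*)$ therefore contributes $5\mu X_{j+1}/X_j\le30\mu$.

We also have $\theta_j\le3/4$. Indeed, the $u^j$-component is $0$ in $s_j$ and $-\theta_j\Gamma$ in $s_{j+1}$. Lemma 1(b) gives
$$\tfrac t2\theta_j^2\Gamma^2\le w_{j+1}\le w_2-\tfrac t2\theta_j^2\Gamma^2.$$
Lemma 1(a), applied to the cut at $z_1$, gives $w_2\le4\mu+t\Gamma^2/2$. Thus $\theta_j^2\le\frac12+16/t\le\frac9{16}$.

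Finally, $L_{j-1}(z_j)\le\pi-149\mu$ by (9), and $L_{j-1}(y)\le\pi$. Hence
$$L_{j-1}(z_{j+1})\le\pi-\tfrac{149}4\mu+30\mu\le\pi.\qquad∎$$

### A.2 Proof of Lemma 5

At a null step, put $\delta_j=f(z_j)-a_j(z_j)$ and $r_j=\nabla f(z_j)-s_j$. The failed test gives $\delta_j>bv_j\ge bw_j$. The function $f-a_j$ is nonnegative and 1-smooth, so $\|r_j\|^2\le2\delta_j$. Direct expansion gives
$$\Phi_t\big(y,(1-\theta)a_j+\theta\ell_{z_j}\big)=w_j-\theta\delta_j+\tfrac t2\theta^2\|r_j\|^2.$$
By Lemma 1(c),
$$\theta_j=\min\Big\{1,\frac{\delta_j}{t\|r_j\|^2}\Big\}\ge\frac1{2t},\qquad w_{j+1}\le w_j-\frac{\theta_j\delta_j}2\le\Big(1-\frac{b\theta_j}2\Big)w_j.$$
Since $y$ is not optimal, (1) keeps $w_j$ away from zero. So the loop terminates.

Let $w=w_1$, $w'=w_{J+1}$, $e'=e_{J+1}$, $\varrho=w'/w$ and $S=\sum_{j\le J}\theta_j$. Then
$$\log(1/\varrho)\ge bS/2\ge bJ/(4T).$$
Cuts have nonnegative error, so $e_{j+1}\ge(1-\theta_j)e_j$ and $e'\ge(1-S)e$. The hypothesis gives $e\le bw/8$. Therefore
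$$e-e'\le\frac w8\min\{1,\ 2\log(1/\varrho)\}\le\frac{w-w'}2.$$
The last inequality is immediate for $\varrho\le3/4$. For $\varrho\ge3/4$, it follows from $\log(1/\varrho)\le\frac43(1-\varrho)$. Consequently
$$\tfrac t2(\|s\|^2-\|s'\|^2)=(w-w')-(e-e')\ge0.$$

Write $\Phi=\Phi_T(y,a)=\frac Ttw-(\frac Tt-1)e$, and likewise $\Phi'=\Phi_T(y,a')$. Then
$$\Phi-\Phi'\ge\frac T{2t}(w-w'),\qquad\frac{7T}{8t}w\le\Phi\le\frac Ttw,\qquad\Phi'\le\frac Ttw'.$$
Thus
$$\Phi'/\Phi\le\min\{8\varrho/7,\ (1+\varrho)/2\}\le\varrho^{1/4}.$$
To check the last step, use the first entry when $\varrho\le3/4$. When $\varrho\ge3/4$, use $(1+\varrho)/2\le\exp(-(1-\varrho)/2)\le\varrho^{3/8}$. The bound on $\log(1/\varrho)$ completes the proof. ∎

### A.3 Proof of Lemma 6

Put $g_i=\nabla f(x_i)$ and $\bar g=\nabla\bar\ell$. Cocoercivity gives $b\langle g_i-g_{i+1},g_i\rangle\ge\|g_i-g_{i+1}\|^2$, so $\|g_i\|$ is nonincreasing. Convexity, 1-smoothness and $b\le1$ give
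$$f(x_i)-f(x_{i+1})\ge b\langle g_{i+1},g_i\rangle+\tfrac12\|g_i-g_{i+1}\|^2\ge\tfrac b2\big(\|g_i\|^2+\|g_{i+1}\|^2\big).$$
Summing, we get
$$f(x_i)-f(x_m)\ge\tfrac b2\|g_i\|^2+b\big(m-i-\tfrac12\big)\|g_m\|^2.$$
By the definition of $\Phi^+$, we have $\|g_m\|^2\ge2\Phi^+/T$. Taking $i=0$ proves the second claim of the lemma.

Next, use the identity $\sum_{i<m}\langle g_i,x_i-x_m\rangle=\frac b2\big(m^2\|\bar g\|^2+\sum_{i<m}\|g_i\|^2\big)$. Together with the previous inequality, it gives
$$\bar e:=f(x_m)-\bar\ell(x_m)\le\frac\lambda2\big(\|\bar g\|^2-\|g_m\|^2\big)\le\frac\lambda2\|\bar g\|^2-\frac\lambda T\Phi^+.\tag{12}$$

Let $r=\bar g-s$ and $e^+=f(x_m)-a(x_m)$. We have $y-x_m=ts+\lambda\bar g$ and $(\bar\ell-a)(y)\le e$. Therefore
$$e^+\le e+\bar e-(t+\lambda)\langle r,s\rangle-\lambda\|r\|^2.$$
Substitute this and (12) into $\Phi^+\le(1-\theta)e^++\theta\bar e+\frac T2\|s+\theta r\|^2$. The result is
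$$\Big(1+\frac\lambda T\Big)\Phi^+\le(1-\theta)e+\frac{T+\lambda}2\|s\|^2+\big[\theta(T+t+\lambda)-t\big]\langle r,s\rangle+\frac{T\theta^2+2\theta\lambda-\lambda}2\|r\|^2.$$
The coefficient of $\langle r,s\rangle$ vanishes by the choice of $\theta$. The coefficient of $\|r\|^2$ is nonpositive by hypothesis. The remaining terms equal
$$\Big(1+\frac\lambda T\Big)\Phi_T(y,a)-\Big(\theta+\frac\lambda T\Big)e.$$
Dividing by $1+\lambda/T$ proves the first claim. ∎
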